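# Convexity of weakly closed Tchebychev sets in smooth reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every weakly closed Tchebychev set in a smooth reflexive Banach space is convex. The set may be unbounded, and neither the Kadec property nor Fréchet smoothness is assumed. More generally, a proper weakly lower-semicontinuous function on such a space is convex as soon as all its Moreau proximal sets are nonempty and convex for arbitrarily large values of the parameter. This property characterizes smoothness among reflexive spaces. It follows that the weakly closed Tchebychev sets of a Banach space are its nonempty closed convex sets exactly when the space is reflexive, strictly convex and smooth. The main step is an inversion formula for Moreau envelopes. It requires weak compactness, a subquadratic lower bound and convex proximal sets, but nothing about the norm. As a second application we treat reflexive spaces with the Kadec property: there, all weakly closed Tchebychev sets are convex if and only if every exposed point of the unit ball is smooth.

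*Keywords:* Tchebychev set, smooth reflexive Banach space, weakly lower-semicontinuous function, Moreau envelope, proximal mapping, sun, Kadec property.

## 1. Introduction and setting

Let $(X,\|\cdot\|)$ be a nonzero real Banach space, with closed unit ball $B$ and dual $(X^*,\|\cdot\|_*)$. We put $q=\frac12\|\cdot\|^2$ and $q^*=\frac12\|\cdot\|_*^2$. The class of proper lower-semicontinuous convex functions on $X$ is written $\Gamma(X)$.

A unit vector is *smooth* if it has only one norming functional, and $X$ is smooth if all its unit vectors are. A unit vector is *exposed* if it is the only maximizer on $B$ of some $f\in X^*$. The norm has the *Kadec property* if the weak and norm topologies agree on the unit sphere.

For a proper function $h:X\to\mathbb R\cup\{+\infty\}$ and $\lambda>0$, the Moreau envelope and the proximal mapping are
$$
e_\lambda(x)=\inf_{u\in X}\Big(h(u)+\frac1\lambda q(x-u)\Big),\qquad 
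\operatorname{Prox}_\lambda(x)=\operatorname*{argmin}_{u\in X}\Big(h(u)+\frac1\lambda q(x-u)\Big). \tag{1}
$$
If $h$ is the indicator function $i_S$ of a nonempty set $S$, then $e_\lambda=d_S^2/(2\lambda)$, where $d_S$ is the distance to $S$, and $\operatorname{Prox}_\lambda$ is the metric projection $P_S$. The set is *Tchebychev* if $P_S(x)$ is a singleton for every $x$.

Klee [Kl] proved in 1961 that weakly closed Tchebychev sets are convex in spaces that are both uniformly convex and uniformly smooth. Weak closedness cannot be dropped, since Bardamov and Skvortsov [BS] have recently constructed nonconvex Tchebychev sets in Hilbert space. The remaining question is what must be asked of the norm.

In finite dimensions smoothness suffices. In infinite dimensions, Kanellopoulos [Ka] treated weakly compact sets, in a class of spaces wider than the smooth ones. For arbitrary weakly closed sets, the statements known to us all add something to smoothness. The standard one concerns smooth reflexive spaces with the Kadec property (see [Wu], [Bo]). That property makes $P_S$ continuous, so that a theorem of Vlasov [Vl] applies. A weaker condition of the same type is studied in [Me], and [AT], [BV], [FM] survey the subject.

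Volle and Hiriart-Urruty [VHU] found that no such property is needed when distances are replaced by linear perturbations, or by suitable Bregman distances: their convexity theorems hold in every reflexive space. Their proofs use Legendre-Fenchel conjugation, which reaches the problem (1) only for a Hilbert norm. We show here, by another method, that smoothness alone is enough for (1) in every reflexive space (Theorem 3). Section 5 deals with nonsmooth reflexive spaces that have the Kadec property.

Two conditions on $h$ will be used.

- **(W)** For all $\alpha,r\in\mathbb R$, the set $\{u: h(u)\le\alpha,\ \|u\|\le r\}$ is weakly compact.
- **(G)** For every $\delta>0$ there is $C_\delta\in\mathbb R$ such that $h\ge-\delta\|\cdot\|^2-C_\delta$.

Every weakly lower-semicontinuous function on a reflexive space satisfies (W). For $h=i_S$, condition (W) says that $S$ is boundedly weakly compact, and (G) is automatic. We first collect some standard facts.

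**Proposition 1.** *Let $h$ be proper and satisfy* (W) *and* (G)*, and let $\lambda,\tau>0$.*

*(a) The function $e_\lambda$ is finite and $\operatorname{Prox}_\lambda$ has nonempty values. The image of a bounded set under $\operatorname{Prox}_\lambda$ lies in a weakly compact set on which $h$ is finite and weakly lower-semicontinuous. If $x_n\to x$ in norm, $p_n\in\operatorname{Prox}_\lambda(x_n)$ and $p_n\to p$ weakly, then $p\in\operatorname{Prox}_\lambda(x)$.*

*(b) For every $x$, $e_\lambda(x)\to h(x)$ as $\lambda\downarrow0$.*

*(c) For all $x,w\in X$,*
$$
e_{\lambda+\tau}(x+\tau w)\le e_\lambda(x)+\tau q(w). \tag{2}
$$

PROOF. (a) Fix $u_1\in\operatorname{dom}h$ and let $x$ range over a bounded set. Only the points $u$ with
$$
h(u)+q(x-u)/\lambda\le h(u_1)+q(x-u_1)/\lambda
$$
matter in (1). For these points $h(u)$ is bounded above, and $\|u\|$ is bounded by (G) with $\delta<1/(2\lambda)$. They therefore lie in one of the sets in (W), and $h$ is weakly lower-semicontinuous on that set. This proves the first two assertions. For the third, pass to the lower limit in $h(p_n)+q(x_n-p_n)/\lambda\le h(u)+q(x_n-u)/\lambda$.

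(b) Clearly $e_\lambda\le h$. Let $\alpha<h(x)$. By (W), $h$ is norm lower-semicontinuous, so $h>\alpha$ on a ball around $x$. Outside this ball, (G) gives $h(u)+q(x-u)/\lambda\ge\alpha$ once $\lambda$ is small enough.

(c) Convexity of $q$ gives $q(x-u+\tau w)/(\lambda+\tau)\le q(x-u)/\lambda+\tau q(w)$. Add $h(u)$ and take the infimum over $u$. □

## 2. Inverting the Moreau envelope

When the proximal sets are convex, inequality (2) is sharp at every point $x$. The classical way to obtain a statement of this kind, for boundedly compact sets, is Schauder's fixed point theorem (see [Vl]). It is not available here, because the relevant mapping is continuous only from the norm topology to the weak topology.

We use instead weak approximate fixed points, in the spirit of [BKL], chosen with a control on their norms. They need not converge to a fixed point. However, weak lower-semicontinuity gives an inequality opposite to (2) along them, and this is all that we need.

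**Theorem 1.** *Let $X$ be a Banach space, and let $h$ be proper and satisfy* (W) *and* (G)*. Let $0<\lambda<\mu$, put $\tau=\mu-\lambda$, and suppose that $\operatorname{Prox}_\mu(y)$ is convex for every $y\in X$. Then, for every $x\in X$,*
$$
e_\lambda(x)=\sup_{w\in X}\big(e_\mu(x+\tau w)-\tau q(w)\big). \tag{3}
$$
*More precisely, there are $p\in\operatorname{Prox}_\lambda(x)$ and a bounded net $(w_i)$ such that, with $v=(x-p)/\lambda$,*
$$
w_i\to v\ \text{weakly},\qquad \|w_i\|\to\|v\|,\qquad e_\mu(x+\tau w_i)\to e_\lambda(x)+\tau q(v). \tag{4}
$$

PROOF. Fix $x$. For $w\in X$ consider the nonempty convex set
$$
V(w)=\{z\in X:\ x+\tau w-\mu z\in\operatorname{Prox}_\mu(x+\tau w)\}.
$$
For $z\in V(w)$, the definition and (2) give
$$
h(x+\tau w-\mu z)+\mu q(z)=e_\mu(x+\tau w)\le e_\lambda(x)+\tau q(w). \tag{5}
$$

*Step 1: an invariant ball.* Put $\delta=\lambda/(4(1+2\mu)^2)$, and choose $R>\|x\|$ with $\lambda R^2/4>e_\lambda(x)+C_\delta$. We claim that $V(w)\subset RB$ whenever $w\in RB$.

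Suppose that $z\in V(w)$ and $\|z\|>R$. Then $\|x+\tau w-\mu z\|\le(1+2\mu)\|z\|$ and $q(w)\le q(z)$. By (G) and (5),
$$
-\frac\lambda4\|z\|^2-C_\delta+\frac\mu2\|z\|^2\le e_\lambda(x)+\frac\tau2\|z\|^2 .
$$
Hence $\lambda\|z\|^2/4\le e_\lambda(x)+C_\delta$, contrary to the choice of $R$.

*Step 2: a finite dimensional fixed point.* Let $E$ be a nonzero finite dimensional subspace of $X^*$, and let $\varepsilon>0$. Define $Q:X\to E^*$ by $(Qz)(g)=\langle g,z\rangle$. Then $\|Q\|\le1$, and $Q(B)$ is dense in the unit ball of $E^*$ by the bipolar theorem.

Let $D$ be the closed ball of radius $R$ in $E^*$. Cover it by finitely many open balls of radius $\varepsilon$ with centers $\zeta_k\in D$, and let $(\varphi_k)$ be a continuous partition of unity on $D$ subordinate to this cover. Choose $a_k\in X$ with
$$
\|a_k\|\le\|\zeta_k\|_{E^*},\qquad \|Qa_k-\zeta_k\|_{E^*}\le\varepsilon .
$$
The mapping $\sigma(\zeta)=\sum_k\varphi_k(\zeta)a_k$ is norm continuous from $D$ into $RB$, and
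$$
\|\sigma(\zeta)\|\le\|\zeta\|_{E^*}+\varepsilon,\qquad \|Q\sigma(\zeta)-\zeta\|_{E^*}\le2\varepsilon .
$$

The set-valued mapping $\zeta\mapsto Q\big(V(\sigma(\zeta))\big)$ has nonempty convex values, which lie in $D$ by Step 1. Its graph is closed, by Proposition 1(a) and the Eberlein-Šmulian theorem. Kakutani's theorem provides $\zeta\in D$ and $z\in V(\sigma(\zeta))$ with $Qz=\zeta$. Setting $w=\sigma(\zeta)$, we have found $w,z\in RB$ such that
$$
z\in V(w),\qquad \|w\|\le\|z\|+\varepsilon,\qquad |\langle g,w-z\rangle|\le2\varepsilon\|g\|_*\quad(g\in E). \tag{6}
$$

*Step 3: passing to the limit.* Direct the pairs $i=(E,\varepsilon)$ by increasing $E$ and decreasing $\varepsilon$, and let $w_i,z_i$ satisfy (6). Then $w_i-z_i\to0$ weakly. By Proposition 1(a), the points
$$
p_i=x+\tau w_i-\mu z_i=x-\lambda w_i+\mu(w_i-z_i)
$$
lie in a weakly compact set on which $h$ is weakly lower-semicontinuous. Pass to a subnet along which $p_i\to p$ weakly, $\|w_i\|\to\omega$ and $\|z_i\|\to\nu$.

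The second expression for $p_i$ shows that $w_i\to v=(x-p)/\lambda$ weakly. Together with (6), this gives $\|v\|\le\omega\le\nu$. Using (5), we obtain
$$
\begin{aligned}
e_\lambda(x)+\frac\tau2\nu^2
&\le h(p)+\frac\lambda2\|v\|^2+\frac\tau2\nu^2
\ \le\ h(p)+\frac\mu2\nu^2\\
&\le\liminf_i e_\mu(x+\tau w_i)\ \le\ \limsup_i e_\mu(x+\tau w_i)\\
&\le e_\lambda(x)+\frac\tau2\omega^2\ \le\ e_\lambda(x)+\frac\tau2\nu^2 .
\end{aligned}
$$
All these inequalities are therefore equalities. The first shows that $p\in\operatorname{Prox}_\lambda(x)$. The second shows that $\|v\|=\nu$, hence also $\omega=\|v\|$. This proves (4), and (3) follows from (4) and (2). □

**Corollary 1.** *Let $h$ be proper and satisfy* (W) *and* (G)*. If $\operatorname{Prox}_\mu$ has convex values for some $\mu>0$, then*
$$
h(x)=\sup_{y\in X}\Big(e_\mu(y)-\frac1\mu q(y-x)\Big)\qquad(x\in X).
$$

PROOF. The supremum is at most $h(x)$ by (1). For $0<\lambda<\mu$ we have $q(y-x)/\mu\le q(y-x)/(\mu-\lambda)$, so the supremum is at least $e_\lambda(x)$ by (3). Let $\lambda\downarrow0$. □

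**Remark 1.** In a Hilbert space, Corollary 1 says that $h+q/\mu$ is convex. This is the convexity obtained in [VHU, Theorem 2] for the quadratic kernel.

## 3. Tchebychev vs convex functions

We now let the parameter tend to infinity. The term "$P$-convex" below is borrowed from the theory of sets [Vl].

**Definition.** A proper function $h$ is *$P$-convex* if there are arbitrarily large $\lambda$ such that $\operatorname{Prox}_\lambda(x)$ is nonempty and convex for every $x\in X$. It is *Tchebychev* if the same holds with "a singleton" in place of "nonempty and convex". A nonempty set is $P$-convex if its indicator function is.

Every $P$-convex function satisfies (G), because $h\ge e_\lambda(0)-q/\lambda$ and $e_\lambda(0)$ is finite for arbitrarily large $\lambda$.

The next proof iterates (3). It is a functional form of Vlasov's argument with nested balls of increasing radii [Vl].

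**Theorem 2.** *Let $X$ be a Banach space whose dual norm is strictly convex. A proper function $h$ satisfying* (W) *is $P$-convex if and only if it is convex.*

PROOF. (SUFFICIENCY) If $h$ is convex, then $h\in\Gamma(X)$, so it has a continuous affine minorant and satisfies (G). Its proximal sets are convex, and they are nonempty by Proposition 1.

(NECESSITY) Let $h$ be $P$-convex. Fix $x_0\in X$, $\lambda_0>0$ and $\varepsilon>0$, and put $c=e_{\lambda_0}(x_0)-\varepsilon$. We shall construct a continuous affine minorant of $h$ with value $c$ at $x_0$. By Proposition 1(b), $h$ is then the supremum of its continuous affine minorants.

Choose $\lambda_0<\lambda_1<\lambda_2<\cdots$ tending to infinity, such that $\operatorname{Prox}_{\lambda_n}$ has convex values for $n\ge1$. Put $\tau_n=\lambda_{n+1}-\lambda_n$. By (3), we can choose successively $w_n$ and $x_{n+1}=x_n+\tau_nw_n$ with
$$
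e_{\lambda_{n+1}}(x_{n+1})\ge e_{\lambda_n}(x_n)+\tau_nq(w_n)-2^{-n-1}\varepsilon .
$$
Adding these inequalities, we get for every $u\in X$ and every $n$
$$
h(u)+\frac1{\lambda_n}q(x_n-u)\ \ge\ e_{\lambda_n}(x_n)\ \ge\ c+\sum_{j<n}\tau_jq(w_j). \tag{7}
$$

For $w\in X$ and $g\in X^*$, write
$$
\Delta(w,g)=q(w)+q^*(g)-\langle g,w\rangle\ge0 .
$$
Fix $u\in\operatorname{dom}h$, and let $G_n$ be the set of all $g\in X^*$ such that
$$
h(u)\ \ge\ c+\langle g,u-x_0\rangle+\lambda_0q^*(g)+\sum_{j<n}\tau_j\Delta(w_j,g). \tag{8}
$$
The sets $G_n$ decrease and are weak* closed. They are bounded because of the term $\lambda_0q^*(g)$.

They are also nonempty. Indeed, take $g\in\partial q\big((x_n-u)/\lambda_n\big)$. Then
$$
\begin{aligned}
\frac1{\lambda_n}q(x_n-u)&=\langle g,x_n-u\rangle-\lambda_nq^*(g)\\
&=\langle g,x_0-u\rangle-\lambda_0q^*(g)+\sum_{j<n}\tau_j\big(\langle g,w_j\rangle-q^*(g)\big),
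\end{aligned}
$$
and substituting this in (7) gives (8). By weak* compactness, some $g_u$ belongs to every $G_n$. Thus
$$
h(u)\ge c+\langle g_u,u-x_0\rangle,\qquad \sum_{j=0}^\infty\tau_j\Delta(w_j,g_u)<+\infty. \tag{9}
$$

It remains to see that $g_u$ does not depend on $u$. For $u,u'\in\operatorname{dom}h$, put $m=\frac12(g_u+g_{u'})$ and
$$
\kappa=q^*(g_u)+q^*(g_{u'})-2q^*(m)\ge0 .
$$
For every $j$,
$$
\Delta(w_j,g_u)+\Delta(w_j,g_{u'})=2\Delta(w_j,m)+\kappa\ge\kappa .
$$
Since $\sum_j\tau_j=+\infty$, (9) forces $\kappa=0$. The function $q^*$ is strictly convex, so $g_u=g_{u'}$. The first inequality in (9) now provides the required minorant. □

Some assumption on the norm is unavoidable. The classical obstruction is a union of two half-spaces (see for instance [ART, Remark 1.1]), which we use in the following form.

**Proposition 2.** *If a Banach space has a nonsmooth unit vector $v$, it contains a weakly closed $P$-convex set that is not convex. If $v$ is also exposed, this set can be taken to be Tchebychev.*

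PROOF. Let $f_0\ne f_1$ be norming functionals of $v$. If $v$ is exposed, take for $f_0$ a functional that exposes it. Put $g_1=(2f_0+f_1)/3$ and $g_2=(f_0+2f_1)/3$. Both have norm one, and both attain their maximum over $B$ exactly on the convex set
$$
A=\{b\in B:\ \langle f_0,b\rangle=\langle f_1,b\rangle=1\}.
$$
In the exposed case $A=\{v\}$.

The set $S=\{g_1\ge0\}\cup\{g_2\ge0\}$ is weakly closed. For $x\notin S$ we have $d_S(x)=\min_k|\langle g_k,x\rangle|$ and $P_S(x)=x+d_S(x)A$.

Finally, $g_1$ and $g_2$ are distinct and both equal $1$ at $v$, so they are linearly independent. Hence $(g_1,g_2)$ takes the values $(0,-2)$ and $(-2,0)$ at two points of $S$. Their midpoint is not in $S$. □

We can now state our main result.

**Theorem 3.** *For a reflexive Banach space $X$, the following are equivalent:*

*(i) $X$ is smooth;*

*(ii) every weakly lower-semicontinuous $P$-convex function on $X$ is convex;*

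*(iii) every weakly closed $P$-convex subset of $X$ is convex.*

*In particular, every weakly closed Tchebychev set in a smooth reflexive Banach space is convex.*

PROOF. The dual of a smooth reflexive space is strictly convex, and weakly lower-semicontinuous functions on a reflexive space satisfy (W). So Theorem 2 shows that (i) implies (ii). Indicator functions show that (ii) implies (iii), and Proposition 2 shows that (iii) implies (i). □

**Remark 2.** On Euclidean spaces, the convexity of Tchebychev functions is due to Wang [Wa] (see also [BMW, Corollary 7.6]). On Hilbert spaces, for weakly lower-semicontinuous functions, it follows from [VHU].

**Remark 3.** Smooth reflexive spaces without the Kadec property already occur among the renormings of Hilbert space. Let $H=\mathbb R\times\ell_2$, and let $T$ be a compact diagonal operator on $H$ with positive entries and $T(1,0)=(1,0)$. Take as a new unit ball
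$$
B=\big([-1,1]\times B_{\ell_2}\big)+T(B_H).
$$
The dual norm is $|a|+\|y\|_2+\|T(a,y)\|_H$. It is strictly convex, so the new norm is smooth. If $(y_n)$ is orthonormal in $\ell_2$, the points $(2,y_n)$ and their weak limit $(2,0)$ all maximize the first coordinate on $B$. They are thus unit vectors, and the Kadec property fails.

## 4. Tchebychev sets and suns

A finite dimensional normed space has the nonempty closed convex sets as its Tchebychev sets exactly when it is strictly convex and smooth (see [AT]). Theorem 3 gives the corresponding statement for all Banach spaces.

**Corollary 2.** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is reflexive, strictly convex and smooth;*

*(ii) the weakly lower-semicontinuous Tchebychev functions are exactly the members of $\Gamma(X)$;*

*(iii) the weakly closed Tchebychev sets are exactly the nonempty closed convex sets.*

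PROOF. Assume (i). A function in $\Gamma(X)$ is weakly lower-semicontinuous. Its proximal sets are nonempty by Proposition 1, and they are singletons because $q$ is strictly convex. The other inclusion in (ii) comes from Theorem 3. Next, (ii) implies (iii) by taking indicator functions.

Assume (iii). Every closed hyperplane is then Tchebychev, so every nonzero $f\in X^*$ attains its maximum over $B$ at exactly one point. Hence $X$ is strictly convex, and it is reflexive by James' theorem. Every unit vector is exposed, and is therefore smooth by Proposition 2. □

Theorem 1 also gives information when the norm is not smooth. A Tchebychev set $S$ is a *sun* if, whenever $P_S(x)=\{p\}$, we also have $P_S\big(x+\tau(x-p)\big)=\{p\}$ for all $\tau>0$.

**Proposition 3.** *Let $S$ be a boundedly weakly compact Tchebychev set in a Banach space $X$. Then*
$$
\sup_{\|y-x\|=r}d_S(y)=d_S(x)+r\qquad(x\notin S,\ r>0). \tag{10}
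$$
*If the norm has the Kadec property, then $S$ is a sun.*

PROOF. Let $x\notin S$, $P_S(x)=\{p\}$, $v=x-p$ and $\tau>0$. Apply Theorem 1 to $h=i_S$, with $\lambda=1$ and $\mu=1+\tau$. We obtain a net with $w_i\to v$ weakly, $\|w_i\|\to\|v\|=d_S(x)$, and
$$
d_S(x+\tau w_i)\to(1+\tau)\|v\|.
$$
Taking $\tau=r/\|v\|$ and $y_i=x+rw_i/\|w_i\|$ proves (10), since $d_S$ is 1-Lipschitz.

Under the Kadec property, $w_i\to v$ in norm. Then $d_S(x+\tau v)=(1+\tau)\|v\|=\|x+\tau v-p\|$, so $p$ is the nearest point to $x+\tau v$. □

In the terminology of [Vl], property (10) says that $S$ is a $\gamma$-sun.

## 5. The nonsmooth case under the Kadec property

Alimov, Ryutin and Tsar'kov [ART] recently settled the Berdyshev-Brøndsted-Brown problem. They proved that all Tchebychev sets of a finite dimensional space are convex if and only if every exposed point of its unit ball is smooth. Their proof uses the fact that such sets are suns, which Proposition 3 now provides in infinite dimensions. Two known results will replace the Euclidean structure in their argument.

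**Theorem A** (Troyanski [Tr]). *Every reflexive Banach space has an equivalent norm that is locally uniformly convex and Fréchet differentiable away from the origin.*

Such a norm is strictly convex, has the Kadec property, and has a norm-to-norm continuous derivative away from the origin.

**Theorem B** (Fort [Fo]). *An upper-semicontinuous mapping with nonempty compact values, from a Baire space into a metric space, is lower-semicontinuous at every point of a dense set.*

**Theorem 4.** *Let $X$ be a reflexive Banach space with the Kadec property. Every weakly closed Tchebychev subset of $X$ is convex if and only if every exposed point of $B$ is smooth.*

PROOF. Necessity is contained in Proposition 2. For sufficiency, let $S\neq X$ be a weakly closed Tchebychev set. By Proposition 3 it is a sun. Steps 2 and 3 below follow the argument of [ART].

Let $|\cdot|$ be a norm given by Theorem A, and let $j(z)$ be its derivative at $z\ne0$. Write $\rho(y,K)$ for the $|\cdot|$-distance from $y$ to a set $K$, and $\Pi(y)$ for the set of $|\cdot|$-nearest points to $y$ in $S$. We use three elementary facts.

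- **(F1)** Every point has a $|\cdot|$-nearest point in a nonempty weakly closed set $K$. If $z$ is such a point for $y\notin K$, strict convexity makes it the only one for each point of the open segment from $z$ to $y$.
- **(F2)** Let $A\subset B$ be nonempty, closed and convex, and let $s>0$. Then $S+sA$ is weakly closed. Suppose that $y\notin S+sA$, and that $p+sa$, with $p\in S$ and $a\in A$, is a $|\cdot|$-nearest point to $y$ in this set. Varying $p$ and $a$ separately shows that $p\in\Pi(y-sa)$ and that $a$ maximizes $j(y-sa-p)$ over $A$.
- **(F3)** If $z$ is a $|\cdot|$-nearest point in $S+tB$ to some $y\notin S+tB$, then $d_S(z)=t$. Indeed, $z$ is not interior to $S+tB$, which contains the open set $\{d_S<t\}$.

For $f\ne0$, let $F(f)$ be the set of maximizers of $f$ over $B$. For $y\notin S$, put
$$
\Phi(y)=\bigcup_{p\in\Pi(y)}F\big(j(y-p)\big).
$$

*Step 1: $\Phi$ is norm upper-semicontinuous on $X\setminus S$, with nonempty compact values.* The values are nonempty by reflexivity. Let $y_n\to y$ in $X\setminus S$, let $p_n\in\Pi(y_n)$ and $f_n=j(y_n-p_n)$, and let $v_n\in F(f_n)$. Along a subsequence, $p_n\to p\in S$ and $v_n\to v\in B$ weakly.

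Since $|y-p|\le\lim|y_n-p_n|=\rho(y,S)$, we have $p\in\Pi(y)$. The Kadec property of $|\cdot|$ then gives $p_n\to p$ in norm, so $f_n\to f=j(y-p)$ in norm. Therefore $\langle f,v\rangle=\lim\langle f_n,v_n\rangle=\|f\|_*$, that is, $v\in F(f)$. The Kadec property of $\|\cdot\|$ now gives $v_n\to v$ in norm. This proves the claim.

*Step 2: $\Phi(y_0)$ is a singleton whenever $\Phi$ is lower-semicontinuous at $y_0$.* Suppose that $\Phi(y_0)$ contains two distinct points. Intersecting $B$ with small closed balls around them, we get disjoint closed convex sets $A_1,A_2\subset B$. By lower-semicontinuity, both meet $\Phi(y)$ for all $y$ in an open neighborhood $U\subset X\setminus S$ of $y_0$.

Let $y\in U$ and $p\in\Pi(y)$. Moving $y$ slightly towards $p$ keeps it in $U$ and does not change $j(y-p)$. By (F1), it also makes $p$ the only nearest point. Consequently,
$$
F\big(j(y-p)\big)\cap A_k\ne\emptyset\qquad(y\in U,\ p\in\Pi(y),\ k=1,2). \tag{11}
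$$
Choose $t>0$ and an open neighborhood $U_0$ of $y_0$ with $U_0+tB\subset U$. We claim that
$$
\rho(y,S+tA_k)=\rho(y,S+tB)\qquad(y\in U_0,\ k=1,2). \tag{12}
$$

Fix $y\in U_0$, $k$ and $b\in B$, and consider the Lipschitz function
$$
\gamma(s)=\rho\big(y-(t-s)b,\ S+sA_k\big),\qquad 0\le s\le t .
$$
For $0<s<t$, let this distance be attained at $p+sa$. The point $y'=y-(t-s)b-sa$ lies in $U$, so $y'\ne p$ and $\gamma(s)>0$. By (F2), $p\in\Pi(y')$ and $a$ maximizes $f=j(y'-p)$ over $A_k$. By (11), $a$ then maximizes $f$ over $B$. As $\eta\downarrow0$,
$$
\gamma(s+\eta)\le|y'-p+\eta(b-a)|=\gamma(s)+\eta\langle f,b-a\rangle+o(\eta)\le\gamma(s)+o(\eta).
$$
Thus $\gamma'\le0$ almost everywhere, and $\rho(y,S+tA_k)=\gamma(t)\le\gamma(0)=\rho(y-tb,S)$. Taking the infimum over $b\in B$ gives one inequality in (12). The other holds because $A_k\subset B$.

The open set $U_0$ misses $S+tB$. By (F1), it contains a point $y$ with a unique $|\cdot|$-nearest point $z$ in $S+tB$. By (12), $z$ belongs to both sets $S+tA_k$, so
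$$
z=p_1+ta_1=p_2+ta_2,\qquad p_k\in S,\quad a_k\in A_k .
$$
By (F3), both $p_1$ and $p_2$ belong to $P_S(z)$. They are distinct because $a_1\ne a_2$. This contradicts the Tchebychev property.

*Step 3: separation.* By Steps 1 and 2 and Theorem B, $\Phi(y)$ is a singleton for all $y$ in a dense subset of $X\setminus S$. Fix such a point, with $\Phi(y)=\{v\}$.

Let $0<t_n<d_S(y)$ with $t_n\to0$, and let $p_n+t_nb_n$, with $p_n\in S$ and $b_n\in B$, be a $|\cdot|$-nearest point to $y$ in $S+t_nB$. Put $y_n=y-t_nb_n$. By (F2), $p_n\in\Pi(y_n)$ and $b_n\in F(j(y_n-p_n))$. The proof of Step 1 gives a subsequence along which $p_n\to p\in\Pi(y)$ and $b_n\to v$ in norm. With $f=j(y-p)$ we have $F(f)=\{v\}$. Hence $v$ is exposed, and by hypothesis it is smooth.

By (F3), $P_S(p_n+t_nb_n)=\{p_n\}$. Since $S$ is a sun, $d_S(p_n+sb_n)=s$ for all $s\ge t_n$. In the limit, $d_S(p+sv)=s$ for all $s>0$, so
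$$
\Big\|v+\frac{p-u}{s}\Big\|\ge1\qquad(u\in S,\ s>0).
$$
The Gâteaux derivative of $\|\cdot\|$ at $v$ is $f/\|f\|_*$. Letting $s\to+\infty$ gives $\langle f,p-u\rangle\ge0$ for all $u\in S$, and then for all $u\in\operatorname{co}S$. For these $u$,
$$
|y-u|\ge\langle f,y-u\rangle\ge\langle f,y-p\rangle=\rho(y,S).
$$
So $\rho(y,\operatorname{co}S)=\rho(y,S)$ on a dense subset of $X\setminus S$. By continuity, $\rho(y,\operatorname{co}S)=\rho(y,S)>0$ for every $y\notin S$. Therefore $\operatorname{co}S=S$. □

**Remark 4.** Theorem 4 contains the finite dimensional theorem of [ART]. We do not know whether the Kadec property can be removed from it, although Theorem 3 shows that it can when the whole sphere is smooth. Nor do we know whether every boundedly weakly compact Tchebychev set is a sun. Without the Kadec property, Proposition 3 gives only (10).
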